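# Sloped Spectra on Flat Channels: Sequential Bayesian Interference Games with Many Subchannels at High SNR

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how a primary user should shape its spectrum when it does not know how strongly it interferes with a secondary user. The two users share a flat-fading band and treat interference as noise. The primary user moves first, and both may allocate power arbitrarily. We solve this game in the limit of many subchannels and high signal-to-noise ratio, for every continuous prior on the ratio of the secondary user's direct and incident gains.

The primary user's equilibrium spectra converge, up to the order of the subchannels, to one explicit shape. For smooth priors, this shape is zero on part of the band and strictly increasing on the rest, and we determine the multiplexing gains of both users. Under i.i.d. Rayleigh fading the shape is $e\log^+(eu)$ on the band $0<u\le1$. The two multiplexing gains are then $1-2/e$ and $1/e$, so a fraction $1/e$ of the band is lost.

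In the same limit, ignorance costs the primary user at most a fraction $\delta=0.278\ldots$ of the band, where $\log(1/\delta)=1+\delta$. This constant is sharp, and a single spectrum guarantees it for all priors. The secondary user has no such protection: an arbitrarily small change in the prior can remove almost all of its multiplexing gain.

## 1. Introduction

Consider an incumbent radio that must share its band with a newcomer. The newcomer measures the interference and water-fills against it. The incumbent can therefore keep a frequency to itself by transmitting loudly enough there. How loud is enough depends on the gains at the newcomer's receiver, which the incumbent usually cannot measure.

Competition through power allocation was studied with known gains in [2, 3]. Adlakha, Johari and Goldsmith [1] introduced Bayesian versions of these games, including a sequential game between a *primary* and a *secondary* user. The appendix of [1] treats the case where each user knows only the gains at its own receiver. That game has two subchannels, and each user either occupies one of them or spreads evenly over both.

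We remove this restriction and ask what the primary user's spectrum should look like. Since the channel is flat, one might expect the primary user to choose a bandwidth and fill it evenly. We show that for smooth priors, with many subchannels and high signal-to-noise ratio (SNR), it does not. It clears its loudest subchannels against most opponents, and its quietest occupied subchannels against only the most sensitive ones.

Section 2 describes the game and computes the power needed to clear each frequency against a given range of opponents. Section 3 finds the limit of the equilibria and the resulting rates. The secondary user's rate needs a separate argument, because a vanishing amount of primary power in a subchannel can destroy its multiplexing gain there. For smooth priors we show that the exact equilibria leave a computable fraction of the subchannels completely empty. Section 4 measures what the primary user's ignorance costs each side.

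The closest work besides [1] is that of Su and van der Schaar [4], who compute strategies for a leader that knows the channels of a water-filling follower. In [5] they replace this knowledge by learning through repeated interaction. Parsaeefard, van der Schaar and Sharafat [6] treat a leader's uncertainty by worst-case optimization. Bayesian interference games with simultaneous moves are studied in [7, 8]. We know of no earlier solution of the sequential game with a prior on the follower's gains and unrestricted spectra.

Two of our methods come from economics. Integrating out the follower's response and then optimizing pointwise follows Myerson's treatment of auctions [9]. Equalizing regret across types, and certifying the result with a least favorable prior, parallels the pricing analysis of Bergemann and Schlag [10].

## 2. A Sequential Game with Unrestricted Spectra

This section sets up the model and solves the second stage of the game. It ends with the benchmark of an informed primary user.

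### 2.1 Preliminaries

User 1 is the primary user and user 2 the secondary user. There are $K$ subchannels, each with noise power $N_0$, and each user has total power $P$. The power gain from transmitter $i$ to receiver $j$ is $g_{ij}>0$ in every subchannel. We write $S=P/(KN_0)$, $a=g_{11}$ and $b=g_{21}$.

Identify the band with $(0,1]$ and subchannel $k$ with $((k-1)/K,k/K]$. A *spectrum* is a measurable function $p\ge0$ on the band with $\int p\le1$. The actions in the game are the *$K$-step* spectra, those constant on each subchannel. The value $1$ corresponds to power $P/K$.

Interference is treated as noise. If the users choose $p$ and $q$, their rates, up to the common factor $K/2$, are
$$
R_1(p,q)=\int_0^1\log\Big(1+\frac{ap}{1/S+bq}\Big)du,\qquad
R_2(p,q)=\int_0^1\log\Big(1+\frac{g_{22}q}{1/S+g_{12}p}\Big)du .
$$
Logarithms are natural, and $|\cdot|$ applied to a set denotes Lebesgue measure. The primary user chooses $p$. The secondary user observes $p$ and then chooses $q$. The following assumption is in force throughout, except in the benchmark of Proposition 1.

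**Assumption 1.** The primary user knows $(a,b)$, and the secondary user knows $(g_{22},g_{12})$. The two pairs are independent. The *tolerance* $T=g_{22}/g_{12}$ has a continuous distribution function $F$.

We condition on $(a,b)$ and treat them as constants. The notation $K,S\to\infty$ refers to any sequence along which both tend to infinity, with the gains and $F$ fixed. A user's *pre-log*, or multiplexing gain, is the limit of its rate divided by $\log S$. Sole use of the whole band gives pre-log $1$.

### 2.2 The Response of the Secondary User

By relabeling subchannels, we take every spectrum of the primary user to be nondecreasing. Define
$$
G(\ell)=\int_0^1(\ell-p)^+du,\qquad X(u)=G(p(u))=u\,p(u)-\int_0^up .
$$
We call $X$ the *threshold* of $p$. It is nondecreasing, and $0\le X\le p$.

**Lemma 1.** *A secondary user with tolerance $x>0$ has the unique best response*
$$
q_x=\frac{(\ell(x)-p)^+}{x},\qquad\text{where } G(\ell(x))=x .
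$$
*It satisfies $q_x(u)=0$ if and only if $x\le X(u)$. Also $q_x(u)\ge1-X(u)/x$.*

*Proof.* The formula is the water-filling solution of a strictly concave problem, with the flat noise absorbed into the water level. The function $G$ is strictly increasing where it is positive. Hence $\ell(x)\le p(u)$ exactly when $x\le X(u)$. Otherwise $\ell(x)-p(u)\ge x-X(u)$, because $G$ is 1-Lipschitz. ∎

This response does not depend on the secondary user's belief about $(a,b)$. An *equilibrium spectrum* is therefore a maximizer of
$$
\bar R(p)=\mathbb E\,R_1(p,q_T)
$$
over $K$-step spectra. One exists by continuity and compactness.

Let $\theta_p(x)=|\{X\ge x\}|$ be the fraction of the band vacated by tolerance $x$. Its mean is
$$
D(p)=\mathbb E\,\theta_p(T)=\int_0^1F(X(u))\,du .
$$

**Lemma 2.** *For $0<\varepsilon<1$ put $C_\varepsilon=\log(1+a)+\log(1+1/(b\varepsilon))$. For every spectrum $p$ and every $x>0$,*
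$$
\theta_p(x)\log(1+axS)\le R_1(p,q_x)\le\theta_p((1-\varepsilon)x)\log(1+S)+C_\varepsilon. \tag{1}
$$
*Consequently $\bar R(p)/\log S-D(p)\to0$ as $S\to\infty$, uniformly in $p$.*

*Proof.* Where $X\ge x$, we have $q_x=0$ and $p\ge x$. This gives the lower bound. For the upper bound use
$$
1+\frac{ap}{1/S+bq}\le(1+ap)\Big(1+\frac1{1/S+bq}\Big). \tag{2}
$$
Jensen's inequality gives $\int\log(1+ap)\le\log(1+a)$. The last factor in (2) is always at most $1+S$. Where $X<(1-\varepsilon)x$, Lemma 1 bounds it by $1+1/(b\varepsilon)$.

Let $\omega(\varepsilon)=\sup_x[F(x/(1-\varepsilon))-F(x)]$. Taking expectations in (1) gives
$$
(D(p)-F(\varepsilon))\log(1+a\varepsilon S)\le\bar R(p)\le(D(p)+\omega(\varepsilon))\log(1+S)+C_\varepsilon .
$$
As $\varepsilon\to0$ we have $F(\varepsilon)\to0$. Also $\omega(\varepsilon)\to0$, since $s\mapsto F(e^s)$ is uniformly continuous. ∎

### 2.3 The Power Needed to Clear a Frequency

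Raising $p$ in one place pushes the secondary user into other places, so the frequencies are coupled. The next lemma separates them: a unit of threshold at position $u$ costs exactly $1/u^2$ units of power.

**Lemma 3.** *A nondecreasing spectrum $p$ and its threshold satisfy*
$$
p(u)=p(0+)+\frac{X(u)}u+\int_0^u\frac{X(v)}{v^2}dv,\qquad
\int_0^1p=p(0+)+\int_0^1\frac{X(u)}{u^2}du. \tag{3}
$$
*Conversely, let $X\ge0$ be nondecreasing with $\int_0^1X/u^2\le1$. Then*
$$
p_X(u)=\frac{X(u)}u+\int_0^u\frac{X(v)}{v^2}dv
$$
*is a nondecreasing spectrum with threshold $X$ and power $\int_0^1X/u^2$. If $X$ is constant on each subchannel, so is $p_X$.*

*Proof.* Let $A(u)=u^{-1}\int_0^up$. Then $A(0+)=p(0+)$, $A'=X/u^2$ almost everywhere, and $p=A+X/u$. This proves (3).

For the converse, monotonicity of $X$ gives, for $u<w$,
$$
p_X(w)-p_X(u)\ge\frac{X(w)-X(u)}{w}, \tag{4}
$$
with equality if $X$ is constant on $[u,w]$. Fubini's theorem gives $\int_0^up_X=u\int_0^uX/v^2$. The claims about the power and the threshold follow. ∎

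An *on-off* spectrum of width $\theta$ equals $1/\theta$ on a fraction $\theta$ of the band and zero elsewhere. Its threshold is $(1-\theta)/\theta$ on its support. For the pre-log of an informed primary user, such spectra suffice.

**Proposition 1.** *If the primary user knows that $T=x$, its optimal pre-log as $K,S\to\infty$ is $1/(1+x)$. This is attained by on-off spectra under which the secondary user has pre-log $x/(1+x)$.*

*Proof.* If $\theta_p(z)=\theta$, then (3) gives $z\theta/(1-\theta)\le1$. Thus
$$
\theta_p(z)\le\frac1{1+z}. \tag{5}
$$
The upper bound follows from (1). Under the on-off spectrum of width $\lfloor K/(1+x)\rfloor/K$, Lemma 1 shows that the secondary user spreads evenly over the remaining subchannels. This gives both pre-logs. ∎

## 3. Equilibrium with Incomplete Information

We now return to the uninformed primary user. We first maximize $D$ and then show that the maximizer describes the equilibria.

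### 3.1 The Limiting Spectrum

Lemma 3 suggests attaching a multiplier $\lambda$ to power and maximizing $F(x)-\lambda x/u^2$ separately at each $u$. For $\tau>0$, let $\xi(\tau)$ be the smallest maximizer of $F(x)-\tau x$ over $x\ge0$. Put
$$
M=\sup_{x>0}F(x)/x\in(0,\infty].
$$
Comparison with $x=0$ shows that $\xi(\tau)\le1/\tau$, and that $\xi(\tau)>0$ exactly when $\tau<M$. If $\tau<\tau'$, every maximizer for $\tau$ is at least every maximizer for $\tau'$. So $\xi$ is nonincreasing, and the maximizer is unique for all but countably many $\tau$.

The power used at multiplier $\lambda$ is
$$
\int_0^1\frac{\xi(\lambda/u^2)}{u^2}du=\frac1{\sqrt\lambda}\int_{\sqrt\lambda}^\infty\xi(s^2)\,ds .
$$
This is continuous in $\lambda$ and strictly decreasing where positive. It is at most $1/\lambda$ and tends to infinity as $\lambda\to0$. It therefore equals $1$ at a unique $\lambda$, which satisfies $\lambda\le1$ and $\lambda<M$. With this $\lambda$, define
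$$
X^*(u)=\xi(\lambda/u^2),\qquad p^*=p_{X^*},\qquad D^*=D(p^*),\qquad u_0=\sqrt{\lambda/M}. \tag{6}
$$
Both $X^*$ and $p^*$ vanish exactly on $(0,u_0]$.

To obtain an action of the game, replace $X^*$ on subchannel $k$ by $X^*((k-1)/K)$, with $X^*(0)=0$. Lemma 3 then gives a $K$-step spectrum $p^*_K$, which we call the *staircase* of $p^*$.

**Proposition 2.** *The spectrum $p^*$ is the unique maximizer of $D$ among nondecreasing spectra, up to null sets, and $D(p_K^*)\ge D^*-1/K$. If nondecreasing spectra $p_n$ satisfy $D(p_n)\to D^*$, then $p_n\to p^*$ almost everywhere and in $L^1$, and their thresholds converge to $X^*$ almost everywhere.*

*Proof.* By (3) and the definition of $X^*$,
$$
D(p)\le\int_0^1\Big[F(X)-\frac{\lambda X}{u^2}\Big]du+\lambda(1-p(0+))\le D^*-\lambda p(0+).
$$
If $D(p)=D^*$, then $p(0+)=0$ and $X=X^*$ almost everywhere. By (3), $p=p^*$ almost everywhere. The number $D(p_K^*)$ is a left Riemann sum of the nondecreasing function $F\circ X^*$, whose values lie in $[0,1]$. Its error is thus at most $1/K$.

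Now suppose $D(p_n)\to D^*$. Since $p_n(u)\le1/(1-u)$, Helly's theorem gives, within any subsequence, a further subsequence converging pointwise on $(0,1)$. Its limit $p$ is a spectrum by Fatou's lemma. Bounded convergence shows that the thresholds converge and that $D(p)=D^*$. Hence $p=p^*$ almost everywhere and, by monotonicity, at every continuity point of $p^*$. So the whole sequence and its thresholds converge at those points. Since $\int p_n\le1=\int p^*$, Scheffé's lemma gives convergence in $L^1$. ∎

### 3.2 Equilibrium Spectra and Rates

**Theorem 1.** *Suppose Assumption 1 holds. Let $K,S\to\infty$, and for each $(K,S)$ let $p$ be any nondecreasing equilibrium spectrum. Then*
$$
p\to p^*\ \text{ in }L^1,\qquad \frac{\bar R(p)}{\log S}\to D^* .
$$
*For every realization of $(g_{22},g_{12})$, we have $\limsup R_2(p,q_T)/\log S\le u_0$.*

*Proof.* Since $\bar R(p)\ge\bar R(p_K^*)$, Lemma 2 gives $D(p)\ge D^*-1/K-o(1)$. Proposition 2 and Lemma 2 now give the first two claims.

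Fix $u_1\in(u_0,1)$. By monotonicity and convergence, $p$ is eventually bounded below by a positive constant on $(u_1,1]$. The analogue of (2) for user 2 then gives $R_2\le u_1\log(1+S)+O(1)$. Let $u_1\downarrow u_0$. ∎

The limit does not depend on the gains $a$ and $b$ that the primary user actually knows.

Convergence to $p^*$ gives no lower bound on the secondary user's pre-log. For example, a floor of height $1/\log S$ under the spectrum disappears in the limit, yet it reduces that pre-log to zero. For smooth priors we can show that no such floor occurs in equilibrium.

**Assumption 2 (smooth prior).** $F$ has a density $f\in C^1[0,\infty)$ with $\int_0^\infty(1+x)|f'(x)|\,dx<\infty$.

Under this assumption $f(x)\le\int_x^\infty|f'|$. So $(1+x)f(x)$ is bounded and tends to zero at infinity. It follows that $f(0)\le M<\infty$ and $u_0>0$.

**Theorem 2.** *In the setting of Theorem 1, suppose Assumption 2 also holds.*

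1. *The spectrum $p^*$ is strictly increasing on $(u_0,1]$, and $D^*+u_0<1$.*
2. *The fraction of subchannels in which $p$ is exactly zero tends to $u_0$. The secondary user has pre-log $u_0$ for every realization of its gains.*
3. *If also $K/\log S\to\infty$, then $\bar R(p)-\bar R(p_K^*)\to0$.*

*Proof.* For $u>u_0$ the maximizer $X^*(u)$ is positive, so
$$
f(X^*(u))=\lambda/u^2. \tag{7}
$$
Thus $X^*$ is injective on $(u_0,1]$, and hence strictly increasing there. By (4), so is $p^*$. Since $f$ is continuous and positive at $X^*(u)$, we have $F(X^*(u))<1$. Therefore $D^*=\int_{u_0}^1F(X^*)<1-u_0$.

Parts 2 and 3 are proved in Appendices A and B. ∎

Every smooth prior therefore wastes part of the band, whereas the pre-logs in Proposition 1 sum to one. Part 3 says that, when $K/\log S\to\infty$, the explicit staircase matches the equilibrium rate to within a vanishing additive error.

### 3.3 Rayleigh Fading

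**Corollary 1.** *Let $g_{22}$ and $g_{12}$ be independent exponential variables, and put $\gamma=\mathbb Eg_{12}/\mathbb Eg_{22}$. Let $L>1$ solve $L\log L-L+1=\gamma$. As $K,S\to\infty$, the nondecreasing equilibrium spectra converge to*
$$
p^*(u)=\frac L\gamma\log^+(Lu).
$$
*The primary user's expected pre-log is $1-(1+\log L)/L$, and the secondary user's pre-log is $1/L$.*

*Proof.* Here $F(x)=\gamma x/(1+\gamma x)$, which satisfies Assumption 2 with $M=\gamma$. Put $L=1/u_0$, so that $\lambda=\gamma/L^2$. Equation (7) gives $X^*(u)=(Lu-1)^+/\gamma$. The condition $\int X^*/u^2=1$ is the stated equation for $L$. Lemma 3 gives $p^*$, and $D^*=\int_{1/L}^1(1-1/(Lu))\,du$. ∎

The two pre-logs fall short of one by $(\log L)/L$. This loss is largest at $L=e$, which is exactly the case $\gamma=1$ of identically distributed gains. There,
$$
p^*(u)=e\log^+(eu),\qquad (D^*,u_0)=\Big(1-\frac2e,\ \frac1e\Big).
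$$
In the same case, the split of Proposition 1 gives each user $1/2$ on average. Both users lose relative to that benchmark, and the primary user ends with the smaller share.

## 4. The Cost of Incomplete Information

We next let the prior vary, and write $D^*(F)$ and $u_0(F)$ for the quantities in (6).

### 4.1 The Primary User

By Proposition 1, an informed primary user has mean pre-log $\mathbb E[1/(1+T)]$. We find the largest possible gap between this and $D^*(F)$. Let $\delta=0.278\ldots$ solve $\log(1/\delta)=1+\delta$.

**Theorem 3.** *Over all continuous priors,*
$$
\max_F\Big\{\mathbb E\frac1{1+T}-D^*(F)\Big\}=\delta .
$$
*Moreover, let $p^\circ$ vanish on $(0,\delta]$, and for $u>\delta$ let*
$$
p^\circ(u)=\frac{u-\delta}{(1+\delta)(1+\delta-u)}+\frac1{(1+\delta)^2}\log\frac{u}{\delta(1+\delta-u)} .
$$
*Then $p^\circ$ is a spectrum, and its staircases satisfy, for every $x>0$,*
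$$
\liminf_{K,S\to\infty}\frac{R_1(p_K^\circ,q_x)}{\log S}\ge\frac1{1+x}-\delta .
$$

*Proof.* Put $B=1+\delta$ and $X^\circ(u)=(u-\delta)^+/(B-u)$. For $u\ge\delta$, partial fractions give
$$
\int_0^u\frac{X^\circ(v)}{v^2}dv=-\frac{u-\delta}{Bu}+\frac1{B^2}\log\frac u{\delta(B-u)} .
$$
At $u=1$ this equals $-(1-\delta)/B+2\log(1/\delta)/B^2=1$. By Lemma 3, $X^\circ$ is the threshold of a spectrum, and substitution shows that this spectrum is $p^\circ$. Solving $X^\circ(u)\ge x$ for $u$ gives
$$
\theta_{p^\circ}(x)=\Big(\frac1{1+x}-\delta\Big)^+. \tag{8}
$$
Passing to the staircase lowers this by at most $1/K$, so (1) proves the last claim. Taking expectations in (8) gives $D^*(F)\ge\mathbb E[1/(1+T)]-\delta$ for every $F$.

For equality, let $F$ have density
$$
f(x)=\lambda\Big(B-\frac1{1+x}\Big)^{-2}\quad\text{on }[0,\,1/\delta-1],
$$
and zero beyond, where $\lambda$ is the normalizing constant. The density decreases from $\lambda/\delta^2$ to $\lambda$, so $F$ is concave. Also $f(X^\circ(u))=\lambda/u^2$ for $\delta<u<1$. Hence $X^\circ(u)=\xi(\lambda/u^2)$ for all $0<u<1$.

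Since $X^\circ$ uses power exactly $1$, we conclude that $p^*=p^\circ$ for this prior. On its support $1/(1+T)\ge\delta$. So (8) gives $D^*(F)=\mathbb E[1/(1+T)]-\delta$. ∎

We can also measure the value of sloping the spectrum. The best on-off spectrum achieves
$$
D_{\rm on}(F)=\sup_{z>0}\frac{F(z)}{1+z}.
$$
For i.i.d. Rayleigh fading this is $1/4$, only slightly below $D^*=0.264\ldots$. For other priors the difference is much larger.

**Proposition 3.** *Every continuous prior satisfies $D^*(F)\le2D_{\rm on}(F)$, and the factor $2$ cannot be reduced.*

*Proof.* We have $D^*\le D_{\rm on}\int(1+X^*)\le2D_{\rm on}$, because $X^*\le p^*$.

For sharpness, fix $0<c<1$ and let $F_N(x)=\min\{Nx,\,c(1+x),\,1\}$. Then $D_{\rm on}(F_N)\le c$. Put $z=1/c-1$ and, for $0<\varepsilon<1$, use the threshold
$$
X(u)=\varepsilon u^2+z\,\mathbf 1\{u>1-\theta\},\qquad\text{where }\ \varepsilon+\frac{z\theta}{1-\theta}=1 .
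$$
It is feasible by Lemma 3 and gives $\liminf_N D^*(F_N)\ge c(1-\theta)+\theta$. As $\varepsilon\to0$ we have $\theta\to c$, and the bound tends to $c(2-c)$. The ratio can thus be brought arbitrarily close to $2-c$ or above. Let $c\to0$. ∎

### 4.2 The Secondary User

The secondary user's pre-log is at most $u_0\le M^{-1/2}$. This bound is sensitive to the prior near zero. Very little power clears the band against a very sensitive opponent, so the primary user spends that power even when such an opponent is unlikely.

**Corollary 2.** *Let $F$ be continuous and $0<\eta<1$. Put $F_\eta(x)=(1-\eta)F(x)+\eta(1-e^{-x/\eta^3})$. Under $F_\eta$, as $K,S\to\infty$, every realization of the secondary user's gains has $\limsup R_2/\log S\le\eta$ in equilibrium. Meanwhile $|D^*(F_\eta)-D^*(F)|\le\eta$.*

*Proof.* For $F_\eta$ we have $M\ge\eta^{-2}$, so $u_0(F_\eta)\le\eta$ and Theorem 1 applies. Since $|F_\eta-F|\le\eta$, the value $D(p)$ of each spectrum changes by at most $\eta$. ∎

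If $F$ is supported on $[z,\infty)$, then $D^*(F)\le1/(1+z)$ by (5). The corollary therefore shows that the sum of the pre-logs can be arbitrarily close to zero.

The effect also arises without perturbing the prior. Suppose the two channel amplitudes at the secondary receiver are independent, centered *real* Gaussians. Then $F(x)=(2/\pi)\arctan\sqrt{\gamma x}$ for some $\gamma>0$. Here $M=\infty$, so the secondary user's pre-log is zero by Theorem 1.

## 5. Conclusion

We have solved the two-user sequential interference game on a flat channel, with unrestricted spectra and an uninformed primary user, in the limit of many subchannels and high SNR. For smooth priors, uncertainty makes the primary user slope its spectrum and wastes part of the band. Over all continuous priors, the primary user's worst loss is exactly $\delta$, while the secondary user can lose its whole multiplexing gain.

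In [1], the secondary user is excluded through its own uncertainty in a repeated game. Here the primary user's uncertainty has a comparable effect in a single round. The exact equilibrium at finite SNR, and the effects of entry and repetition with unrestricted spectra, remain open.

## Appendix A. The Empty Part of the Band

We prove part 2 of Theorem 2. The idea is to lower every occupied subchannel by the same amount and rescale the spectrum to reuse the power saved. We first derive the resulting optimality condition at fixed $K$ and $S$.

**Lemma 4.** *Suppose Assumptions 1 and 2 hold. Let $p$ be an equilibrium spectrum, $m=|\{p=0\}|$, and $\rho(y)=R_1(p,q_y)$. Then*
$$
\int_0^\infty\rho(y)\big[(1-m)(yf(y))'-mf'(y)\big]dy-mf(0)\rho(0+)\le8\Big(M+\frac ab\Big). \tag{9}
$$

*Proof.* The spectrum $p$ is not identically zero, since spreading evenly gives a positive rate. Let $p_{\min}$ be its smallest positive value. For $0<t\le p_{\min}/4$ put
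$$
c=1-(1-m)t,\qquad p_t=(p-t)^+/c .
$$
Since $(1-m)p_{\min}\le1$, we have $3/4\le c\le1$. Also $\int p_t=(\int p-(1-m)t)/c\le1$, so $p_t$ is a $K$-step spectrum.

*The response to $p_t$.* Below, $G$, $\ell$, $X$ and $q_y$ refer to $p$. Given $x>0$, put $y=cx+mt$. Since $G(t)=mt<y$, we have $\ell(y)>t$. The function
$$
\tilde q=\frac{(\ell(y)-\max(p,t))^+}{cx}
$$
has integral $(y-mt)/(cx)=1$. It has the form $(\ell'-p_t)^+/x$ with $\ell'=(\ell(y)-t)/c$. By Lemma 1 it is the response of tolerance $x$ to $p_t$.

On $\{p>0\}$ we have $\tilde q=q_y/(1-mt/y)$. Wherever $q_y(u)>0$, we also have $y>X(u)\ge mp(u)$. Thus on $\{p>0\}$,
$$
\tilde q\le\frac{q_y}{1-t/p},\qquad p_t\ge(1-t/p)\,p .
$$

*The change in rate.* Let $\sigma=ap/(1/S+bq_y)$ and $\kappa=(1-t/p)^2\ge1/2$. The new signal-to-interference-plus-noise ratio is at least $\kappa\sigma$, and
$$
\log\frac{1+\sigma}{1+\kappa\sigma}\le\frac{1-\kappa}\kappa\cdot\frac\sigma{1+\sigma}\le\frac{4ta}{ap+bq_y}.
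$$
On $\{p=0\}$ both rate densities vanish. Therefore
$$
R_1(p_t,\tilde q)\ge\rho(y)-4t\,w(y),\qquad w(y)=\int_{\{p>0\}}\frac{a\,du}{ap+bq_y}.
$$
Put $Y_t=cT+mt=T+t(m-(1-m)T)$. Optimality of $p$ gives
$$
\frac{\mathbb E\rho(Y_t)-\mathbb E\rho(T)}t\le4\,\mathbb Ew(Y_t). \tag{10}
$$

*The right side of (10).* The function $w$ is continuous on $(0,\infty)$ and bounded by $1/p_{\min}$. So $\mathbb Ew(Y_t)\to\mathbb Ew(T)$ as $t\to0$. Fix $u$ with $p(u)>0$. The event $T\le2p(u)$ has probability at most $2Mp(u)$, and the integrand of $w$ is at most $1/p(u)$. Off this event, Lemma 1 gives $q_T(u)\ge1/2$, so the integrand is at most $2a/b$. Hence $\mathbb Ew(T)\le2M+2a/b$.

*The left side of (10).* Since $p$ takes finitely many values, $\ell$ is continuous and piecewise affine with finitely many pieces. On the first piece, $q_y$ does not depend on $y$. On each other piece, every value of $q_y$ is an affine function of $1/y$.

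It follows that $\rho$ is bounded, continuous and piecewise $C^1$, with $|\rho'(y)|\le C(1+y)^{-2}$ for a constant $C$ that may depend on $p$ and $S$. As $Y_t\ge3T/4$ and $|Y_t-T|\le t(1+T)$, the quotients $(\rho(Y_t)-\rho(T))/t$ are uniformly bounded. Letting $t\to0$ in (10) gives
$$
\int_0^\infty\rho'(y)\,(m-(1-m)y)f(y)\,dy\le8(M+a/b).
$$
Integration by parts gives (9). The boundary term at infinity vanishes because $(1+y)f(y)\to0$. ∎

*Proof of Theorem 2, part 2.* Let $K,S\to\infty$, and pass to any subsequence along which $m$ converges to a limit $\mu$. Since $p\to p^*$ in $L^1$ and $p^*>0$ on $(u_0,1]$, we have $\mu\le u_0$.

Write $\theta^*=\theta_{p^*}$. By the proof of part 1, $X^*$ takes each positive value at most once. So $\theta^*$ is continuous on $(0,\infty)$, and Proposition 2 gives $\theta_p(y)\to\theta^*(y)$ for every $y>0$. By (1),
$$
\frac{\rho(y)}{\log S}\to\theta^*(y),\qquad 0\le\rho(y)\le(1-m)\log(1+S)+C_{1/2}.
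$$
The right side of (9) does not depend on $K$ or $S$. Divide (9) by $\log S$. Since $f'$ and $(yf)'$ are integrable, dominated convergence yields
$$
(1-\mu)\int_0^\infty\theta^*\,(yf)'\,dy-\mu\int_0^\infty\theta^*f'\,dy-\mu(1-\mu)f(0)\le0. \tag{11}
$$
By Fubini's theorem, (7) and $\int X^*/u^2=1$,
$$
\int_0^\infty\theta^*\,(yf)'\,dy=\int_0^1X^*f(X^*)\,du=\lambda,
$$
$$
\int_0^\infty\theta^*f'\,dy=\int_{u_0}^1\big(f(X^*)-f(0)\big)du=\lambda\Big(\frac1{u_0}-1\Big)-(1-u_0)f(0).
$$
Substituting these into (11) gives
$$
(u_0-\mu)\Big(\frac\lambda{u_0}-\mu f(0)\Big)\le0 .
$$
Now $\lambda/u_0=Mu_0$, $f(0)\le M$ and $\mu\le u_0$. The left side is therefore at least $M(u_0-\mu)^2$, which forces $\mu=u_0$. Hence $m\to u_0$ along the whole sequence.

By spreading evenly, the secondary user obtains at least $m\log(1+g_{22}S)$. Its best response does no worse. Together with Theorem 1, this shows that its pre-log is $u_0$. ∎

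## Appendix B. The Rate of the Staircase Spectrum

We prove part 3 of Theorem 2. Let $S_n\to\infty$, and let $p_n$ be nondecreasing spectra with $D(p_n)\to D^*$. We claim that
$$
\bar R(p_n)-D(p_n)\log S_n
$$
has a finite limit that does not depend on the two sequences.

Let $X_n$ be the threshold of $p_n$, and $q_{n,T}$ the response to it. The quantity above equals $\mathbb E\int_0^1Z_n\,du$, where
$$
Z_n=\begin{cases}\log(1/S_n+ap_n),&T\le X_n(u),\\[4pt]
\log\Big(1+\dfrac{ap_n}{1/S_n+bq_{n,T}}\Big),&T>X_n(u).\end{cases}
$$
By Proposition 2, $p_n\to p^*$ in $L^1$. The associated functions $G$ then converge uniformly, so the water levels converge for each $T$. Also $p_n\to p^*$ and $X_n\to X^*$ almost everywhere, and $\Pr(T=X^*(u))=0$ for each $u$.

Hence $Z_n$ converges for almost every $(u,T)$. The limit is $\log(ap^*)$ where $T<X^*$, and $\log(1+ap^*/(bq^*_T))$ where $T>X^*$. Here $q_T^*$ is the response to $p^*$.

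For $S_n\ge1$, Lemma 1, the bound $X_n\le p_n$ and (2) give
$$
|Z_n|\le\log(1+ap_n)+\log(1+1/b)+\log^+\frac1{aT}+\mathbf 1\{T>X_n\}\,\Big|\log\Big(1-\frac{X_n}T\Big)\Big| .
$$
Each term has a second moment in $(u,T)$ that is bounded uniformly in $n$. For the first, use $\log^2(1+z)\le z$. For the third, use the boundedness of $f$. For the fourth, the substitution $T=sX_n(u)$ gives the bound
$$
\sup_x\{xf(x)\}\int_1^\infty\log^2(1-1/s)\,\frac{ds}s<\infty .
$$
So the $Z_n$ are uniformly integrable, and the claim follows.

Apply the claim to the equilibrium spectra $p$ and to the staircases $p_K^*$. By Proposition 2,
$$
0\le\bar R(p)-\bar R(p_K^*)=\big(D(p)-D(p_K^*)\big)\log S+o(1)\le\frac{\log S}K+o(1).
$$
This tends to zero when $K/\log S\to\infty$. ∎
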